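# Sequential Glivenko–Cantelli Classes and Uniformly Convex Spaces

Claude

*Autonomous unpublished manuscript*

A class of functions is a sequential Glivenko–Cantelli class if the law of large numbers holds uniformly over the class and over all finitely valued random sequences, with each term centered at its conditional law. Bounded families of linear functionals on a bounded subset of a uniformly convex Banach space have this property. We prove the converse for classes of sets: every sequential Glivenko–Cantelli class of sets, equivalently every class of finite Littlestone dimension, is exactly of this form. The same construction gives a separable uniformly convex space into which every sequence of finite connected graphs with bounded degrees and girth tending to infinity embeds coarsely. It follows that some uniformly convex spaces are not uniformly curved, and that some expanders are not super-expanders.

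**KEY WORDS:** Laws of large numbers; Littlestone dimension; uniform convexity; expanders.

## 1. INTRODUCTION

Let $\mathcal F$ be a nonempty, uniformly bounded class of real functions on a nonempty set $X$. For a finitely supported signed measure $\mu$ on $X$ put $\|\mu\|_{\mathcal F}:=\sup_{f\in\mathcal F}|\int f\,d\mu|$. Let $X_1,\dots,X_n$ be random elements of $X$ with finitely many values and any joint distribution, and let $P^i$ be the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$. Taking the supremum over all such sequences, set

$$D_n(\mathcal F):=\sup E\Big\|\frac1n\sum_{i=1}^n(\delta_{X_i}-P^i)\Big\|_{\mathcal F}.$$

Call $\mathcal F$ a *sequential Glivenko–Cantelli class* if $D_n(\mathcal F)\to0$. No measurability assumptions are involved. Sets will be identified with their indicator functions.

Call $\mathcal F$ *linear over* a real Banach space $B$ if there are bounded maps $\varphi:X\to B$ and $\psi:\mathcal F\to B'$ with

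$$f(x)=\langle\psi(f),\varphi(x)\rangle\qquad\text{for all }f\in\mathcal F,\ x\in X.$$

For independent variables, Dudley, Giné and Zinn$^{(8)}$ treat two sources of laws of large numbers that are uniform in the distributions. One is combinatorial: a suitably measurable class of sets obeys such a law just when it is a Vapnik–Červonenkis class. The other is geometric: the unit ball of a separable Banach space does so just when the space is B-convex (Ref. 8, Proposition 11 and Theorems 7 and 8; see also Gurvits$^{(10)}$). This raises the question whether combinatorial laws of large numbers are special cases of geometric ones. We show that for dependent variables and classes of sets they always are.

Both sources have known counterparts for dependent variables. By Pisier,$^{(24)}$ B-convexity is replaced by the existence of an equivalent uniformly convex norm. For sets, a *tree of depth $n$* is a family of points $x_v\in X$ indexed by the binary strings $v$ of length less than $n$. A class $\mathcal C$ *shatters* the tree if for each $s\in\{0,1\}^n$ some $f\in\mathcal C$ has $f(x_{s_1\cdots s_{i-1}})=s_i$ for all $i\le n$. The supremum of the depths of shattered trees is the *Littlestone dimension*$^{(17)}$ of $\mathcal C$. Its finiteness characterizes the sequential Glivenko–Cantelli property (Rakhlin, Sridharan and Tewari;$^{(28)}$ see Ref. 1 for rates).

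Our main result, Theorem 3, is that **a class of sets has finite Littlestone dimension if and only if it is linear over a uniformly convex space.**

It was known that such a class is linear over a reflexive space, by Grothendieck's double limit criterion and the factorization theorem of Ref. 7. Reflexivity, however, gives no uniform law of large numbers, and Beauzamy$^{(3)}$ showed that the analogous factorization theorem for uniform convexity fails. Hilbert spaces are too restrictive (Ref. 4, and Corollary 1 below). Pisier and Xu$^{(26)}$ represented the half-lines over a nonreflexive space of type 2. For independent samples and real-valued classes, Ashlagi, Livni, Moran and Waknine$^{(2)}$ recently showed that learnability need not come from an embedding in a Banach space with a uniform law of large numbers.

The proof rests on a method of constructing norms (Theorem 2), which also answers two questions in Banach space geometry. We know of no earlier answer to either. Pisier$^{(25)}$ introduced the uniformly curved spaces, showed that they have equivalent uniformly convex norms, and left the converse open. The converse fails (Corollary 1).

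The second question is whether an expander can embed coarsely in a uniformly convex space; see Refs. 13, 21 and 25. Lafforgue$^{(15)}$ and Mendel and Naor$^{(21)}$ constructed expanders that cannot. No expander embeds if the space is uniformly curved,$^{(25)}$ or if its unit ball embeds uniformly in Hilbert space.$^{(23)}$ For nonlinear targets, Kondo$^{(14)}$ embedded expanders of large girth in CAT(0) spaces; see also Ref. 22. We prove that **a single uniformly convex space coarsely contains every sequence of finite connected graphs with bounded degrees and girth tending to infinity** (Theorem 4). This includes the Ramanujan graphs of Ref. 18.

## 2. LINEAR CLASSES

All the norms to be constructed will satisfy, for some $q<1$,

$$\|x+y\|^2+\|x-y\|^2\le4q\,(\|x\|^2+\|y\|^2)\qquad\text{for all }x,y.\tag{1}$$

Every seminorm satisfies (1) with $q=1$, and a Hilbert norm does so with $q=1/2$. The inequality passes to completions and $\ell_2$-sums. It also passes to duals, because it bounds the norm of $(x,y)\mapsto(x+y,x-y)$ on $B\oplus_2B$, and the adjoint of this map is given by the same formula. We use the following known facts.

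**Theorem 1.** (a) (James,$^{(12)}$ Enflo.$^{(9)}$) A Banach space satisfying (1) for some $q<1$ is uniformly nonsquare, and so has an equivalent uniformly convex norm.

(b) (Pisier.$^{(24)}$) If $B$ is uniformly convex, there are $r>1$ and $C<\infty$ such that $E\|\sum_i d_i\|^r\le C\sum_iE\|d_i\|^r$ for every finite $B$-valued martingale difference sequence $(d_i)$.

**Definition.** A *tower of height $m$* on a real vector space $V$ is a sequence of functions $G_0,\dots,G_m:V\to[0,\infty]$ such that $G_k(0)=0$, $G_k(cx)=c^2G_k(x)$ for real $c\ne0$, and

$$G_{k+1}(x+y)+G_{k+1}(x-y)\le4\,(G_k(x)+G_k(y)),\qquad 0\le k<m.\tag{2}$$

The $G_k$ need not be convex or finite.

**Example 1.** Let $\|\cdot\|$ be a seminorm and $Q$ a quadratic form, possibly indefinite. By the parallelogram identity, $G_k:=\|\cdot\|^2+2^kQ$ satisfies (2). These functions form a tower of height $m$ provided they are nonnegative for $k\le m$.

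The next theorem produces one norm from towers of all heights, which may be unrelated to each other. The infimum over decompositions in its proof is modeled on real interpolation.$^{(16)}$

**Theorem 2.** Let a set $S$ span $V$, let $p$ be a seminorm on $V$, and let $0<\beta\le1$ and $K<\infty$. Suppose that for each $m\ge0$ there is a tower of height $m$ with

$$G_0\le1\text{ on }S,\qquad p^2\le K^22^{-\beta m}G_m\text{ on }V.\tag{3}$$

Put $q:=2^{-\beta/3}$. Then there is a seminorm $N$ on $V$ satisfying (1), with $N\le1$ on $S$ and $p\le K(1-q)^{-1}N$.

*Proof.* Write $G^m_0,\dots,G^m_m$ for the tower of height $m$, and let

$$H_k:=\sum_{m\ge k}q^mG^m_k.$$

All terms are nonnegative, so the $H_k$ satisfy (2) for every $k\ge0$. Also $H_0\le(1-q)^{-1}$ on $S$, and

$$p^2\le K^2q^{3k}G^k_k\le K^2q^{2k}H_k.$$

Define

$$F(x):=\inf\Big\{\sum_{k\ge0}q^kH_k(x_k):\ x=\sum_{k\ge0}x_k\Big\},$$

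where only finitely many $x_k$ are nonzero. Given decompositions of $x$ and $y$, decompose $x\pm y$ by placing $x_k\pm y_k$ in position $k+1$ and $0$ in position $0$. Then (2) yields

$$F(x+y)+F(x-y)\le4q\,(F(x)+F(y)).\tag{4}$$

For any decomposition of $x$,

$$p(x)\le K\sum_kq^{k/2}\big(q^kH_k(x_k)\big)^{1/2}.$$

So $p^2\le K^2(1-q)^{-1}F$ by the Cauchy inequality.

Let $F_c(x)$ be the infimum of $\sum_i\lambda_iF(x_i)$ over all finite convex combinations $x=\sum_i\lambda_ix_i$. Then $F_c$ is convex, even, nonnegative and homogeneous of degree 2. It is finite, since $F\le H_0$ and $S$ spans $V$. Hence $N:=((1-q)F_c)^{1/2}$ is a seminorm, and $N\le1$ on $S$.

Since $p^2$ is convex, $p^2\le K^2(1-q)^{-1}F_c$, which is the required bound on $p$. Finally, if $x=\sum_i\lambda_ix_i$ and $y=\sum_j\lambda_j'y_j$ are convex combinations, then

$$x\pm y=\sum_{i,j}\lambda_i\lambda_j'(x_i\pm y_j).$$

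Averaging (4) with the weights $\lambda_i\lambda_j'$ shows that $F_c$ satisfies (4). Thus $N$ satisfies (1). □

Conversely, if $N$ satisfies (1), then the functions $q^{-k}N^2$ form towers of every height. So, apart from the values of the constants, condition (3) is also necessary.

## 3. SEQUENTIAL GLIVENKO–CANTELLI CLASSES

Until the end of the proof of Proposition 1, let $\mathcal C$ be a nonempty class of sets of Littlestone dimension at most $d<\infty$. Put $J:=d+1$.

Let $\widehat{\mathcal C}$ consist of all $f:X\to\{0,1\}$ that agree, on each set of at most $J$ points, with some member of $\mathcal C$. A branch of a tree of depth $J$ involves at most $J$ points, so $\widehat{\mathcal C}$ shatters no such tree. A function that agrees with a member of $\widehat{\mathcal C}$ on each set of at most $J$ points is itself in $\widehat{\mathcal C}$.

The first lemma rounds the members of the class to a short list. It is a form of the partition into good sets due to Malliaris and Shelah.$^{(20)}$ For the enlargement of a class by majority votes, see Malliaris and Moran.$^{(19)}$

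**Lemma 1.** Let $0<\delta<1/(J+1)$ and let $P$ be a finitely supported law on $\widehat{\mathcal C}$. There are a set $L\subset\widehat{\mathcal C}$ with $|L|\le\delta^{-J}$ and a map $\Pi:\widehat{\mathcal C}\to L$, equal to the identity on $L$, such that

$$\sum_{g\in L}\ \sup_{x\in X}P\{f:\Pi f=g,\ f(x)\ne g(x)\}\le2\delta.\tag{5}$$

*Proof.* Call a nonempty subset $A$ of the support of $P$ *good* if there is a function $g_A:X\to\{0,1\}$ with

$$P\{f\in A:f(x)\ne g_A(x)\}\le\delta P(A)\qquad\text{for all }x.$$

Since $J\delta<1$, this $g_A$ agrees with a member of $A$ on any $J$ given points. Hence $g_A\in\widehat{\mathcal C}$.

If $A$ is not good, some point splits it into two parts, each of measure greater than $\delta P(A)$. It follows that every nonempty subset $A$ of the support contains a good set of measure at least $\delta^dP(A)$. Otherwise we could split $J$ times in succession along every branch and obtain a shattered tree of depth $J$.

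Remove such good sets one after another until the remainder has measure at most $\delta$. Each removed set has measure at least $\delta^J$. Let $L$ be the set of their functions $g_A$.

Put $\Pi f:=f$ for $f\in L$, and $\Pi f:=g_A$ for $f\in A\setminus L$ with $A$ a removed set. Send all other $f$ to a fixed member of $L$. Each removed set $A$ contributes at most $\delta P(A)$ to (5), and the remainder contributes at most $\delta$. □

For a given $\delta$, fix one choice of $(L,\Pi)$ for each $P$. Let $b\ge2$ and $n$ be powers of 2, and let $f_1,\dots,f_n\in\mathcal C$. For $0\le j\le J$ with $b^j\le n$, divide $\{1,\dots,n\}$ into consecutive intervals of length $b^j$, called *$j$-blocks*.

Define successive roundings as follows. Set $f_i^0:=f_i$. For $j\ge1$ and a $j$-block $I$, let $(L_I,\Pi_I)$ be the pair chosen for the empirical law of $(f_i^{j-1})_{i\in I}$, and set

$$f_i^j:=\Pi_If_i^{j-1},\qquad i\in I.$$

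The roundings up to level $j$ inside a $j$-block are determined by the part of the sequence in that block. Also, for $i\in I$,

$$f_i^{j-1}=f_i^j\quad\text{if and only if}\quad f_i^{j-1}\in L_I.\tag{6}$$

We next show that for most indices, one of the $J$ roundings leaves the function exactly unchanged. Exact repetition of hypotheses was derived from finite Littlestone dimension, in another setting, by Bun, Livni and Moran.$^{(6)}$

**Lemma 2.** Let $n\ge b^J$ and let $i$ be uniform on $\{1,\dots,n\}$. Then:

(a) $\Pr\{f_i^{j-1}(x)\ne f_i^j(x)\}\le2\delta$ for all $x\in X$ and $1\le j\le J$.

(b) $\Pr\{f_i^{j-1}\ne f_i^j\text{ for all }j=1,\dots,J\}\le(J2^{J+2}\delta)^{2^{-J}}$.

*Proof.* Let $\mathcal P_j$ be the partition of the indices according to their $j$-block and the value of $f_i^j$. Then $\mathcal P_0$ consists of singletons, and $\mathcal P_{j-1}$ refines $\mathcal P_j$. For $j\ge1$ and $A\in\mathcal P_j$ put

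$$e_j(A):=\sup_x\Pr\{f_i^{j-1}(x)\ne f_i^j(x)\mid i\in A\}.$$

Averaging (5) over the $j$-blocks gives

$$\sum_{A\in\mathcal P_j}\Pr(A)\,e_j(A)\le2\delta.\tag{7}$$

This implies (a).

For (b), let $\pi$ be the probability to be bounded. We choose random cells $A_v\in\mathcal P_{J-|v|}$ for the binary strings $v$ of length $|v|\le J$. Choose the root cell in $\mathcal P_J$ with probability proportional to size. Given the cells of one generation, choose all cells of the next independently, taking each of $A_{v0}$ and $A_{v1}$ among the subcells of $A_v$ with probability proportional to size. Let $g_v$ be the common value of $f_i^{J-|v|}$ on $A_v$.

Let $\Omega$ be the event that $g_v\ne g_{vs}$ for every edge $(v,vs)$, where $s\in\{0,1\}$. We claim that

$$\Pr(\Omega)\ge\pi^{2^J}.\tag{8}$$

For $A\in\mathcal P_j$, let $a_j(A)$ be the probability that the function changes at every step along a fixed branch descending from $A$. Let $c_j(A)$ be the probability that it changes at every edge below $A$. Then $a_0=c_0=1$. If $A'$ is a random child of $A$ and $\chi$ is the indicator of a change from $A$ to $A'$, then

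$$a_j(A)=E[\chi\,a_{j-1}(A')],\qquad c_j(A)=\big(E[\chi\,c_{j-1}(A')]\big)^2.$$

Induction and Jensen's inequality give $c_j\ge a_j^{2^j}$. Averaging over the root and applying Jensen's inequality again proves (8).

For $|v|<J$ choose a point $x_v$, depending only on $(A_v,A_{v0})$, at which $g_v$ and $g_{v0}$ differ. If they are equal, use a fixed point of $X$. Consider an edge $(u,us)$ of the subtree rooted at $v$, other than $(v,v0)$. Call it *faulty for $v$* if $g_u(x_v)\ne g_{us}(x_v)$.

Neither $v$ nor $v0$ lies in the subtree rooted at $us$. So, given $A_u$, the cell $A_{us}$ is independent of $x_v$. By (7), the edge is faulty for $v$ with probability at most $2\delta$. There are fewer than $2^{J+1}$ edges, each associated with at most $J$ strings $v$. Thus some fault occurs with probability at most $J2^{J+2}\delta$.

Suppose that $\Omega$ occurs and there is no fault. The functions at the leaves belong to $\mathcal C$. At $x_v$, those below $v0$ all take the value $g_{v0}(x_v)$, and those below $v1$ all take the opposite value $g_v(x_v)$. After interchanging children where necessary, we have a tree of depth $J$ shattered by $\mathcal C$, which is impossible. Hence $\Pr(\Omega)\le J2^{J+2}\delta$, and (8) gives (b). □

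**Proposition 1.** For each $d$ there are $q_d<1$ and $K_d<\infty$ such that every class of sets $\mathcal C$ of Littlestone dimension at most $d$ is linear over a Banach space satisfying (1) with $q=q_d$, by maps with $\|\varphi(x)\|\le K_d$ and $\|\psi(f)\|\le1$.

*Proof.* Let $V$ be the vector space with basis $S=\{e_f:f\in\mathcal C\}$. For $\mu=\sum_f\mu(f)e_f$ put

$$p(\mu):=\sup_x\Big|\sum_f\mu(f)f(x)\Big|.$$

We verify (3) with $\beta:=1/(J^22^{J+1})$ and with $K$ depending only on $d$.

Given $m$, let $b:=2^{\lfloor m/J\rfloor}$ and $\delta:=b^{-1/(2J)}$. If $\delta\ge1/(J+1)$, then $m$ is bounded in terms of $d$, and the constant tower $G_k=p^2$ suffices. So assume $\delta<1/(J+1)$. All lists $L_I$ then have at most $b^{1/2}$ members.

*Construction of the tower.* A *word* of length $n=2^k$ is a sequence $w=((a_i,f_i))_{i\le n}$ in $\mathbb R\times\mathcal C$. Put

$$\mu_w:=\frac1n\sum_ia_ie_{f_i},\qquad|w|^2:=\frac1n\sum_ia_i^2.$$

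Form the roundings $f_i^j$, which do not depend on the $a_i$. For $0\le j<J$ with $b^j\le n$, define $\alpha_i^j\in\ell_2(\widehat{\mathcal C})$ to be the unit coordinate vector at $f_i^j$ if $f_i^{r-1}\ne f_i^r$ for all $1\le r\le j$, and to be $0$ otherwise. These vectors are determined within each $j$-block.

For $0\le j<J$ define

$$W_j(w):=\begin{cases}|w|^2,&n<b^j,\\[1mm]\dfrac n{b^j}\,\Big\|\dfrac1n\displaystyle\sum_ia_i\alpha_i^j\Big\|_2^2,&b^j\le n\le b^{j+1}.\end{cases}$$

For $n>b^{j+1}$, let $W_j(w)$ be the average of $W_j$ over the restrictions of $w$ to its $(j+1)$-blocks.

Let $w,w'$ be words of length $n$. Let $w_\pm$ be the word $w$ followed by $w'$, with the coefficients of $w'$ multiplied by $\pm1$. Then $\mu_{w_\pm}=(\mu_w\pm\mu_{w'})/2$, and

$$W_j(w_+)+W_j(w_-)\le W_j(w)+W_j(w').\tag{9}$$

There are three cases to check.

- If $2n\le b^j$, then $W_j(w_\pm)\le|w_\pm|^2=(|w|^2+|w'|^2)/2$.
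- If $b^j\le n$ and $2n\le b^{j+1}$, concatenation does not change the vectors $\alpha_i^j$, and (9) is the parallelogram identity.
- If $n\ge b^{j+1}$, both terms on the left equal $(W_j(w)+W_j(w'))/2$.

Now set

$$W(w):=\frac1{J+1}\Big(|w|^2+\sum_{j<J}W_j(w)\Big).$$

Let $G_k(\mu)$ be the infimum of $W(w)$ over the words of length $2^k$ with $\mu_w=\mu$, where $\inf\varnothing=\infty$. These functions vanish at $0$ and are homogeneous of degree 2, and $G_0\le1$ on $S$. Since $W$ also satisfies (9),

$$G_{k+1}\Big(\frac{\mu+\mu'}2\Big)+G_{k+1}\Big(\frac{\mu-\mu'}2\Big)\le G_k(\mu)+G_k(\mu').$$

This is (2).

*The bound at height $m$.* Let $w$ have length $n=2^m\ge b^J$, and fix $x\in X$. For a block $I$ of positive level, let $\gamma_I\in\ell_2(\widehat{\mathcal C})$ have coordinate $g(x)$ at each $g\in L_I$, and $0$ elsewhere. Then $\|\gamma_I\|_2\le b^{1/4}$. Write $I(i,j)$ for the $j$-block containing $i$, and put

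$$t_i:=\sum_{j<J}\langle\alpha_i^j,\gamma_{I(i,j+1)}\rangle.$$

By (6), $t_i=f_i^j(x)$ for the first $j<J$ with $f_i^j=f_i^{j+1}$, and $t_i=0$ if there is no such $j$. In particular $t_i\in\{0,1\}$. By Lemma 2, the proportion of indices with $t_i\ne f_i(x)$ is at most

$$\varepsilon:=2J\delta+(J2^{J+2}\delta)^{2^{-J}}.$$

In the next display, $I$ runs over the $(j+1)$-blocks. The Cauchy inequality gives

$$\begin{aligned}\Big|\frac1n\sum_ia_if_i(x)\Big|&\le\varepsilon^{1/2}|w|+\sum_{j<J}\operatorname*{average}_I\Big|\Big\langle\frac1{|I|}\sum_{i\in I}a_i\alpha_i^j,\ \gamma_I\Big\rangle\Big|\\&\le\varepsilon^{1/2}|w|+b^{-1/4}\sum_{j<J}W_j(w)^{1/2}.\end{aligned}$$

Taking the supremum over $x$ and then the infimum over words, we obtain

$$p^2\le(J+1)(\varepsilon+Jb^{-1/2})\,G_m.$$

Since $b\ge2^{m/J-1}$, the coefficient is at most $K^22^{-\beta m}$, with $K$ depending only on $d$. This proves (3).

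Let $N$ be the seminorm given by Theorem 2, and let $B$ be the Banach space of $N$-bounded linear functionals on $V$. It satisfies (1) with $q_d=2^{-\beta/3}$. Let $\varphi(x)$ be the functional $\mu\mapsto\sum_f\mu(f)f(x)$, whose norm is at most $K_d:=K/(1-q_d)$. Let $\psi(f)$ be evaluation at $e_f$, whose norm is at most 1. Then $\langle\psi(f),\varphi(x)\rangle=f(x)$. □

Here is the main theorem. Its new part is (a) ⇒ (c); short proofs of the other implications are included.

**Theorem 3.** For a nonempty class $\mathcal C$ of subsets of any nonempty set $X$, the following are equivalent:

(a) $\mathcal C$ has finite Littlestone dimension.

(b) $\mathcal C$ is a sequential Glivenko–Cantelli class.

(c) $\mathcal C$ is linear over a uniformly convex Banach space.

(d) There are a uniformly convex Banach space $B$ and bounded maps $\varphi:X\to B$ and $\psi:\mathcal C\to B'$ such that $\langle\psi(C),\varphi(x)\rangle\ge1$ for $x\in C$, and $\langle\psi(C),\varphi(x)\rangle\le-1$ for $x\notin C$.

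*Proof.* Proposition 1 and Theorem 1(a) give (a) ⇒ (c).

Assume (c). Theorem 1(b), applied to the bounded differences $\varphi(X_i)-\int\varphi\,dP^i$, gives $D_n(\mathcal C)=O(n^{1/r-1})$, hence (b). The maps $(\varphi,1)$ and $(2\psi,-1)$ on $B\oplus_2\mathbb R$ give (d).

Assume (d), and let $\mathcal C$ shatter a tree of depth $n$. For $s$ uniform on $\{0,1\}^n$, the vectors $d_i:=(2s_i-1)\varphi(x_{s_1\cdots s_{i-1}})$ are bounded martingale differences. For each $s$, some $C\in\mathcal C$ has $\langle\psi(C),\sum_id_i\rangle\ge n$. By Theorem 1(b), $n$ is bounded, which is (a).

Finally, suppose that $\mathcal C$ shatters a tree of depth $2n$. Start at the root. At a node $v$, let the next observation be $x_v$ or $x_{v1}$, with probability $1/2$ each; shattering forces these points to be distinct. Move to $v10$ in the first case and to $v11$ in the second. Let $f\in\mathcal C$ realize the branch reached after $n$ observations. Then $f(X_i)-\int f\,dP^i$ equals $1/2$ in the first case and $0$ in the second. Thus $D_n(\mathcal C)\ge1/4$, and (b) ⇒ (a) follows. □

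**Remark.** The implication (b) ⇒ (c) does not extend to real-valued classes. As in Ref. 8, Example 4, consider all functions on the positive integers with $|f(i)|\le1/\log(i+2)$. This class is totally bounded in the supremum norm, so it satisfies (b). Independent uniform sampling from $\{1,\dots,2n\}$ gives $D_n\ge1/\log(2n+2)$, whereas (c) forces a polynomial rate. We leave open whether every real-valued sequential Glivenko–Cantelli class can be uniformly approximated by classes satisfying (c).

For a Banach space $B$, consider the operators $T$ on $L_2$-spaces that have norm at most 1 on $L_1$ and $L_\infty$, and norm at most $\varepsilon$ on $L_2$. The space is *uniformly curved*$^{(25)}$ if the supremum of the norms of $T\otimes\mathrm{id}_B$ on $L_2(B)$ tends to 0 with $\varepsilon$.

**Corollary 1.** There is a uniformly convex Banach space that is not uniformly curved.

*Proof.* Let $\mathcal C$ be the class of lines in a disjoint union of projective planes, one of each prime order $s$. Two distinct points lie on at most one line, so the Littlestone dimension is at most 2. Take $B,\varphi,\psi$ from Theorem 3(c).

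For a function $F$ on the plane of order $s$ and a line $l$, let $TF(l)$ be half the difference between the mean of $F$ on $l$ and its mean on the plane. Identify lines with points by any bijection, and use uniform measure. Then $T$ is a contraction on $L_1$ and $L_\infty$. The incidence matrix $M$ satisfies $M^{\mathsf T}M=sI+\mathbf 1\mathbf 1^{\mathsf T}$, so the norm of $T$ on $L_2$ is $\sqrt s/(2s+2)\to0$. On the other hand,

$$\operatorname*{average}_l\,\langle\psi(l),T\varphi(l)\rangle=\frac12\Big(1-\frac{s+1}{s^2+s+1}\Big)\ge\frac14.$$

Since $\varphi$ and $\psi$ are bounded, the norms of $T\otimes\mathrm{id}_B$ stay bounded away from 0. □

## 4. LINEAR CLASSES ON GRAPHS OF LARGE GIRTH

All graphs in this section are finite and connected. The graph distance is $\rho$, and $u\sim v$ denotes adjacency. The *girth* is the length of a shortest cycle. We apply Theorem 2 to the class of functions $h(\rho(o,\cdot)/R)$, where $o$ runs over the vertices, $R$ is a positive integer, and

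$$h(t):=t^2e^{-t^2}.$$

Because $h$ decreases faster than any exponential, the $\ell_2$-norm will supply the tall towers. The short towers will come from a quadratic form that is nearly positive when the girth is large. The next lemma provides this form. It combines Haagerup's positive definite kernels on trees$^{(11)}$ with a sampling argument in the manner of Maurey.

**Lemma 3.** Let $s\ge2$ be an integer, let $0<r<1$, and consider a graph of girth greater than $s^3$. For every vertex $o$ and every real function $\mu$ on the vertices,

$$\Big(\sum_vr^{\rho(o,v)}\mu(v)\Big)^2\le\sum_{u,v}r^{\rho(u,v)}\mu(u)\mu(v)+\Big(\frac1{s-1}+3r^s\Big)\|\mu\|_1^2.$$

*Proof.* We may assume $\|\mu\|_1=1$. Put $Z(u,v):=r^{\rho(u,v)}-r^{\rho(o,u)}r^{\rho(o,v)}$. Let $v_1,\dots,v_s$ be independent with law $|\mu|$, and let $\epsilon_i$ be the sign of $\mu(v_i)$.

Among $o,v_1,\dots,v_s$, join each pair at distance at most $s$ by a shortest path. The resulting subgraph has at most $s^3$ edges, so it is a forest. Let $\rho'$ be its distance, infinite between components, and define $Z'$ from $\rho'$ as $Z$ was defined from $\rho$. For any two of the selected vertices, $\rho$ and $\rho'$ either agree or both exceed $s$. So $|Z-Z'|\le3r^s$ on these pairs.

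On the forest there are random signs $\xi_v$ with $E\xi_u\xi_v=r^{\rho'(u,v)}$. To obtain them, start each component with an independent fair sign, and change sign across each edge independently with probability $(1-r)/2$. Then $Z'$ is the covariance of the variables $\xi_v-r^{\rho'(o,v)}\xi_o$. It is therefore positive semidefinite, with diagonal at most 1. Hence

$$0\le E\sum_{i,j}\epsilon_i\epsilon_jZ'(v_i,v_j)\le s+s(s-1)\Big(\sum_{u,v}Z(u,v)\mu(u)\mu(v)+3r^s\Big).$$

Dividing by $s(s-1)$ gives the result. □

We pass from exponentials to $h$ by analytic continuation in the exponent, a step suggested by the work of Pytlik and Szwarc$^{(27)}$ on free groups. Let $\sigma$ be the law on $(0,\infty)$ with density $3(1+\lambda)^{-4}$. Its mean is $1/2$.

**Lemma 4.** Let $\nu$ be a finitely supported real measure on $[0,\infty)$, and let $\Phi(z):=\int e^{-zt}\,d\nu(t)$. Suppose that $a,b\ge0$, that $|\Phi(iy)|\le a(1+|y|)$ for all real $y$, and that $\int\Phi^2\,d\sigma\le b^2$. Then, for an absolute constant $C_0$,

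$$\Big|\int h\,d\nu\Big|\le C_0\,a^{2/3}b^{1/3}.$$

*Proof.* Here $C$ denotes absolute constants. Let $\hat h(z):=\int_0^\infty h(t)e^{zt}\,dt$, an entire function. For $\pi/3\le\arg z\le\pi/2$, move the path of integration to the ray $\arg t=\pi/5$, as the Gaussian factor permits. On that ray,

$$\operatorname{Re}t^2=|t|^2\cos(2\pi/5),\qquad\operatorname{Re}(zt)\le-|z||t|\sin(\pi/30).$$

Thus $|\hat h(z)|\le C(1+|z|)^{-3}$ for such $z$. By Fourier inversion, for $t\ge0$,

$$h(t)=\frac1\pi\operatorname{Im}\int_0^{i\infty}\hat h(z)e^{-zt}\,dz.$$

The bound on $\hat h$ allows this path to be moved to the ray $\arg z=\pi/3$.

Put $\Psi(z):=z^{1/2}(1+z)^{-2}\Phi(z)$ and

$$M(\theta):=\int_0^\infty|\Psi(re^{i\theta})|^2\,\frac{dr}r.$$

Integrating the formula for $h$ against $\nu$ and using the Cauchy inequality gives

$$\Big|\int h\,d\nu\Big|\le C\int_0^\infty|\Phi(re^{i\pi/3})|(1+r)^{-3}\,dr\le C\,M(\pi/3)^{1/2}.$$

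The function $\Phi$ is bounded in the closed right half-plane. So the map taking $\zeta$ to the function $\tau\mapsto\Psi(e^{\tau+\zeta})$ is bounded and continuous from the strip $0\le\operatorname{Im}\zeta\le\pi/2$ into $L_2(\mathbb R)$, and analytic inside. Its squared norm is $M(\operatorname{Im}\zeta)$. By the three lines theorem,

$$M(\pi/3)\le M(0)^{1/3}M(\pi/2)^{2/3}.$$

Finally, $M(0)\le b^2/3$, and

$$M(\pi/2)\le a^2\int_0^\infty(1+r)^2(1+r^2)^{-2}\,dr\le Ca^2.\qquad\square$$

**Proposition 2.** There is an absolute constant $c>0$ with the following property. For all integers $\Delta\ge2$ and $R\ge1$ there is a $g(\Delta,R)<\infty$ such that every graph with degrees at most $\Delta$ and girth at least $g(\Delta,R)$ admits a map $\varphi$ into a finite-dimensional normed space satisfying (1) with $q=2^{-1/9}$, for which:

(i) $\|\varphi(u)\|\le1$ for all $u$.

(ii) $\|\varphi(u)-\varphi(v)\|\le R^{-1/2}$ if $u\sim v$.

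(iii) $\|\varphi(u)-\varphi(v)\|\ge c$ if $\rho(u,v)\ge4R$.

*Proof.* We first fix constants depending only on $\Delta$ and $R$. Let

$$A:=\sum_{j\ge0}\Delta^jh(j/R)^2<\infty.$$

Choose an integer $m_0\ge0$ with $2^{2m_0/3}\ge2RA$. By dominated convergence, choose $s\ge2$ with

$$\frac1{s-1}+3\int e^{-\lambda s/R}\,d\sigma(\lambda)\le\frac{2^{-m_0}}{4R^2}.\tag{10}$$

Put $g(\Delta,R):=s^3+1$.

Let $V$ be the space of real functions on the vertices, with coordinate vectors $e_u$. Let $S$ consist of the $e_u$ and the vectors $R^{1/2}(e_u-e_v)$ for $u\sim v$. Put

$$p(\mu):=\max_o\Big|\sum_vh(\rho(o,v)/R)\,\mu(v)\Big|.$$

We verify (3) with $\beta=1/3$ and an absolute constant $K$.

*The case $m>m_0$.* Take $G_k(\mu):=2^k\|\mu\|_2^2/(2R)$. This is a tower with $G_0\le1$ on $S$. At most $\Delta^j$ vertices lie at distance $j$ from $o$, so

$$p(\mu)^2\le A\|\mu\|_2^2=2RA\,2^{-m}G_m(\mu)\le2^{-m/3}G_m(\mu).$$

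*The case $m\le m_0$.* We use the dual bounded Lipschitz norm at scale $R$. Let $\|\mu\|_*$ be the supremum of $|\sum_vf(v)\mu(v)|$ over complex $f$ with $|f|\le1$ and $|f(u)-f(v)|\le1/R$ for $u\sim v$. Taking $f=(\operatorname{sgn}\mu)/(2R)$ shows that $\|\mu\|_1\le2R\|\mu\|_*$. Define

$$\Phi_o(z):=\sum_ve^{-z\rho(o,v)/R}\mu(v),\qquad b(\mu)^2:=\max_o\int\Phi_o^2\,d\sigma,$$

and the quadratic form

$$Q(\mu):=\int\sum_{u,v}e^{-\lambda\rho(u,v)/R}\mu(u)\mu(v)\,d\sigma(\lambda).$$

Apply Lemma 3 with $r=e^{-\lambda/R}$, integrate in $\lambda$, and use (10). This gives

$$b(\mu)^2\le Q(\mu)+2^{-m_0}\|\mu\|_*^2.$$

For $k\le m$ set

$$G_k(\mu):=\tfrac13\big(2\|\mu\|_*^2+2^kQ(\mu)\big).$$

Since $k\le m_0$,

$$3G_k(\mu)\ge\|\mu\|_*^2+2^kb(\mu)^2\ge0.\tag{11}$$

By Example 1, the $G_k$ form a tower.

We have $\|e_u\|_*=Q(e_u)=1$. For $u\sim v$, we have $\|e_u-e_v\|_*\le1/R$ and

$$Q(e_u-e_v)=2\int(1-e^{-\lambda/R})\,d\sigma(\lambda)\le1/R.$$

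Hence $G_0\le1$ on $S$.

For real $y$, the definition of $\|\cdot\|_*$ gives $|\Phi_o(iy)|\le(1+|y|)\|\mu\|_*$. Apply Lemma 4 to the image of $\mu$ under $v\mapsto\rho(o,v)/R$, and then use (11):

$$p(\mu)^2\le C_0^2\,\|\mu\|_*^{4/3}\,b(\mu)^{2/3}\le3C_0^2\,2^{-m/3}G_m(\mu).$$

Thus (3) holds for all $m$.

Theorem 2 now gives a seminorm $N$ satisfying (1) with $q=2^{-1/9}$, such that $N\le1$ on $S$ and $p\le C_1N$ for an absolute constant $C_1$. Let $\varphi(u)$ be the image of $e_u$ in $V/\{N=0\}$. Then (i) and (ii) hold.

If $\rho(u,v)\ge4R$, choose $o$ at distance $R$ from $u$ on a shortest path to $v$. Then $\rho(o,v)\ge3R$, so

$$p(e_u-e_v)\ge h(1)-\sup_{t\ge3}h(t)=e^{-1}-9e^{-9}>1/3.$$

This proves (iii) with $c=1/(3C_1)$. □

A sequence of graphs $\Gamma_n$ *embeds coarsely* in a Banach space $B$ if there are maps $F_n:\Gamma_n\to B$ with a common Lipschitz constant, and a function $\omega(t)\to\infty$ as $t\to\infty$, such that $\|F_n(u)-F_n(v)\|\ge\omega(\rho(u,v))$ for all $n,u,v$.

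**Theorem 4.** There is a separable uniformly convex Banach space $B_0$ into which every sequence of finite connected graphs with uniformly bounded degrees and girth tending to infinity embeds coarsely.

*Proof.* Up to isomorphism, there are countably many triples $(\Gamma,\Delta,R)$ satisfying the hypotheses of Proposition 2. Let $B_0$ be the $\ell_2$-sum of the corresponding spaces. It is separable and satisfies (1) with $q=2^{-1/9}$. By Theorem 1(a) it has an equivalent uniformly convex norm. Coarse embeddability is unaffected by renorming, so we compute with the original norm.

Let $\Gamma_n$ have degrees at most $\Delta$ and girth tending to infinity. Let $k_n$ be the largest $k\in\{0,\dots,n\}$ such that the girth of $\Gamma_n$ is at least $g(\Delta,4^j)$ for all $1\le j\le k$. Then $k_n\to\infty$.

Let $F_n$ be the direct sum of the maps of Proposition 2 for $R=4,4^2,\dots,4^{k_n}$. By (ii), and since $\sum_{j\ge1}4^{-j}<1$, each $F_n$ is 1-Lipschitz. By (iii),

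$$\|F_n(u)-F_n(v)\|\ge c\sqrt k\qquad\text{if }k_n\ge k\text{ and }\rho(u,v)\ge4^{k+1}.$$

For fixed $k$, only finitely many of the graphs have $k_n<k$, and these have bounded diameter. So the displayed lower bound holds for every $n$ once $\rho(u,v)$ exceeds a number depending only on $k$ and the sequence. This gives the required $\omega$. □

For a regular graph $\Gamma$ and a Banach space $B$, let $\gamma(\Gamma,B)$ be the least constant such that, for all $F:\Gamma\to B$,

$$\operatorname*{average}_{u,v}\|F(u)-F(v)\|^2\le\gamma(\Gamma,B)\,\operatorname*{average}_{u\sim v}\|F(u)-F(v)\|^2.\tag{12}$$

A sequence of $\Delta$-regular graphs with $|\Gamma_n|\to\infty$ is an *expander* if $\sup_n\gamma(\Gamma_n,\ell_2)<\infty$. It is a *super-expander*$^{(21)}$ if $\sup_n\gamma(\Gamma_n,B)<\infty$ for every uniformly convex $B$.

**Corollary 2.** The uniformly convex space $B_0$ has the following properties.

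(a) Some expander embeds coarsely in $B_0$.

(b) Fix $\Delta\ge3$, and let $\Gamma_n$ be connected $\Delta$-regular graphs with $|\Gamma_n|\to\infty$. If the number of cycles of each fixed length is $o(|\Gamma_n|)$, then $\gamma(\Gamma_n,B_0)\to\infty$. In particular, no super-expander has girth tending to infinity.

(c) The unit ball of $B_0$ is not uniformly homeomorphic to a subset of a Hilbert space.

*Proof.* The graphs of Lubotzky, Phillips and Sarnak$^{(18)}$ of a fixed degree form an expander with girth tending to infinity. So (a) follows from Theorem 4. The other two statements are invariant under renorming, and we again use the original norm.

For (b), fix $R$. As long as there is a cycle of length less than $g(\Delta,R)$, delete one of its edges. This keeps the graph connected and removes $o(|\Gamma_n|)$ edges in all. Take $\varphi$ from Proposition 2 for the resulting graph, and use it in (12) for $\Gamma_n$.

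By (i) and (ii), the average over edges is at most $1/R+o(1)$. Balls of radius $4R$ have bounded size, so by (iii) the average over pairs is at least $c^2-o(1)$. Hence $\liminf_n\gamma(\Gamma_n,B_0)\ge c^2R$ for every $R$.

For (c), suppose that $U$ is such a homeomorphism. For each $R$, choose a graph from the expander in (a), of girth at least $g(\Delta,R)$, in which at least half of all pairs are at distance at least $4R$. Apply (12) in Hilbert space to $U\circ\varphi$.

By (ii) and the uniform continuity of $U$, the right side tends to 0 as $R\to\infty$. By (iii) and the uniform continuity of $U^{-1}$, the left side stays bounded away from 0. This is a contradiction. □

**Example 2.** For fixed $\Delta\ge3$, a uniformly random $\Delta$-regular graph on $n$ vertices, with $\Delta n$ even, is connected with probability tending to 1. Its number of cycles of each fixed length is bounded in probability.$^{(5)}$ The proof of Corollary 2(b) therefore shows that $\gamma(\Gamma_n,B_0)\to\infty$ in probability. In this sense random regular graphs are not super-expanders.
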